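# The Price of Pooling Users in Online Clustering of Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of contextual cascading bandits, where in each of $T$ rounds one of $u$ users is shown $K$ out of $L$ random items. The algorithm CLUB-cascade (Li 2017) starts by pooling all users and relies on the randomness of the items to reveal their differences. We determine how far this approach can go. The variance condition behind its $\tilde O(\sqrt T)$ bound holds for no distribution in dimension two or more. Without the condition, its regret can be $\Omega(u^{1/s}T^{1-1/s})$, where $s=L-K+1$.

Our main result concerns every algorithm whose regret is at most $B/\Delta$ on one-cluster instances with item gap $\Delta$. For $B$ between a polylogarithm and nearly $u$, the best worst-case regret of such an algorithm is
$$\tilde\Theta\left(\sqrt{uT}+\frac TB\min\left\{\Big(\frac uT\Big)^{1/s},\Big(\frac{B\sqrt u}T\Big)^{1/s},\Big(\frac{B^2}T\Big)^{1/(s+1)}\right\}\right).$$
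The last entry is present only when $K\ge2$.

## 1. Introduction

A recommender usually presents several items at once. In the cascade model, the user reads the list from the top and leaves at her first click. When many users have the same taste, their clicks should be pooled, so that a poor item need not be tried on each of them. But pooling can hide a minority, because an item that the majority dislikes is no longer shown to those who would like it.

Li (2017) proposed to pool the users until their feedback separates them. The resulting algorithm, CLUB-cascade, never explores for the purpose of separating users. Its regret bound is
$$O\Big(d\sqrt{mKT}\ln T+u\Big(\frac d{\gamma^2\lambda_x}+\frac1{\lambda_x^2}\Big)\ln T\Big),\tag{1}$$
where $d$ is the dimension, $m$ is the number of clusters, $\gamma$ is their separation, and $\lambda_x$ is the least eigenvalue of the items' second moment. With one cluster, the term in $u$ disappears. Clustering thus appears to cost nothing when it is not needed.

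We show that (1) rests on an assumption that cannot hold, and we find the trade-off that takes its place. Call an algorithm *$B$-frugal* if its regret is at most $B/\Delta$ whenever there is one cluster. Pooling everyone achieves a polylogarithmic $B$, and treating the users separately achieves $B=\tilde O(u)$. Between these extremes we prove a lower bound for all algorithms and give an algorithm that matches it. For a polylogarithmic $B$, $K\ge2$ and $s\ge3$, the optimal worst-case regret is as follows.

| Number of users | Optimal regret |
|---|---|
| $\mathrm{polylog}(T)\le u\le T^{2/(s+1)}$ | $\tilde\Theta(u^{1/(2s)}T^{1-1/s})$ |
| $T^{2/(s+1)}\le u\le T^{(s-1)/(s+1)}$ | $\tilde\Theta(T^{1-1/(s+1)})$ |
| $T^{(s-1)/(s+1)}\le u\le T$ | $\tilde\Theta(\sqrt{uT})$ |

The middle row does not depend on $u$ and has no counterpart for $K=1$. It arises because one list can return two responses from the same user, and their correlation reveals that users differ.

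Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and the bounds, and Section 5 concludes. Full proofs are in the appendices.

## 2. Related Work

Kveton et al. (2015) introduced cascading bandits, and Li et al. (2016) and Zong et al. (2016) added linear features. Vial et al. (2022) and Liu et al. (2023) improved the dependence on $K$ for one cluster. These works concern the first term of (1). We study the second.

Gentile, Li, and Zappella (2014) introduced online clustering of bandits and the variance condition. Wang et al. (2023) removed the restriction on the variance, but replaced $\lambda_x$ by a quantity that can be exponentially small in $L$. Li et al. (2025) doubted that a natural distribution meets the condition. They obtained regret $\tilde O(d\sqrt{mT}+ud/(\gamma^2\lambda_x))$ by exploring uniformly on every user, even when there is one cluster. We prove that the condition is unsatisfiable and that an exponent growing with $L$ is unavoidable for frugal algorithms. We know of no earlier lower bound of this kind. Terms of order $\sqrt{uT}$ are familiar from context-lumpable bandits (Lee et al. 2023).

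Lattimore (2015) and Zhu and Nowak (2020) studied other trade-offs between regret guarantees. Our plan of monitoring a cheap algorithm and switching after an alarm follows Greedy-First (Bastani, Bayati, and Khosravi 2021). Our lower bound uses a second-moment calculation of the kind used in uniformity testing (Paninski 2008). Our tests estimate signal strength from cross products of samples, as in Kong and Valiant (2018).

## 3. Problem Setup

Let $2\le u\le T$, $1\le K<L$ and $d\ge2$. The learner knows these five numbers. An instance consists of a distribution $\nu$ on the unit ball of $\mathbb R^d$ and vectors $\theta_1,\dots,\theta_u$ in that ball, with $\theta_i^\top x\in[0,1]$ on the support of $\nu$.

In round $t$ the learner sees a user $i_t$ and a menu of $L$ items. It displays a list $X_t=(x_1,\dots,x_K)$ of different menu items, which may have equal features. The responses $y_k\sim\mathrm{Bernoulli}(\theta_{i_t}^\top x_k)$ are independent, and are observed up to and including the first click. With $f(X,\theta)=1-\prod_k(1-\theta^\top x_k)$, the regret is
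$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_Xf(X,\theta_{i_t})-f(X_t,\theta_{i_t})\Big].$$

**Clusters.** The $\theta_i$ take $m$ distinct values, at mutual distance at least $\gamma$.

**Users.** Each $i_t$ is uniform on $[u]$ and independent of the past.

**Items.** Menu items are independent draws from $\nu$, independent of the user and the past. We write $\lambda_x=\lambda_{\min}(\mathbb E_\nu xx^\top)$.

Bound (1) further assumes that $\lambda_x>0$ and that, for every unit vector $z$, the variable $(z^\top x)^2$ is sub-Gaussian with parameter $\sigma^2\le\lambda_x^2/(8\ln 4L)$. We drop this variance condition for the following reason.

**Proposition 1.** *For $d\ge2$, no distribution with $\lambda_x>0$ satisfies the variance condition, even if only the lower tail is constrained.*

**Frugality.** The *item gap* $\Delta$ of a one-cluster instance is the infimum of the positive values of $\theta^\top(x-x')$ over the support of $\nu$, or $1$ if there are none. An algorithm is *$B$-frugal* if $R(T)\le B/\Delta$ on every one-cluster instance with $\Delta>0$. Let $R^*(B)$ be the infimum, over $B$-frugal algorithms, of the worst-case regret over all instances.

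## 4. Algorithm and Results

### Notations

Let $s=L-K+1$, $\ell=\ln(3T)$ and
$$\phi(n,B)=\min\left\{\Big(\frac un\Big)^{1/s},\Big(\frac{B\sqrt u}n\Big)^{1/s},\Big(\frac{B^2}n\Big)^{1/(s+1)}\right\},\qquad\Phi(B)=\frac TB\,\phi(T,B).$$
When $K=1$, omit the third entry and every step below that involves the second position of a list. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed polynomials in $d,L,\ell$. Constants $c,C>0$ may change between lines. They are absolute in upper bounds and depend only on $K$ in lower bounds.

### Algorithm

The *base learner* is a shuffled LinUCB. It runs ridge regression with regularizer $1$ on the first item and first response of each earlier round, obtaining an estimate $\hat\theta$ and a regularized Gram matrix $M$. It scores items by
$$\hat\theta^\top x+\beta_0\|x\|_{M^{-1}},\qquad\beta_0=\sqrt{d\ln(1+T)+8\ln T}+1,$$
and breaks ties by independent uniform labels. It displays the top $K$ items in uniformly random order. A *policy* is this display rule with the score function frozen.

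The tests use one statistic. Take a positive definite matrix $\hat M$ and $k$ streams, each containing $N$ pairs $(\xi,y)$. Let $J=\lceil20\ell\rceil$, and cut each stream into $2J$ groups of size $\lfloor N/(2J)\rfloor$. Let $z_{j,r}$ be the mean of $y\xi$ over group $r$ of stream $j$. The *signal estimate* is
$$Z=\operatorname*{median}_{r\le J}\ \frac1k\sum_{j=1}^kz_{j,2r-1}^\top\hat M^{-1}z_{j,2r}.\tag{2}$$

**Algorithm 1 (Pool-and-Test).** The input is an integer panel size $b\ge1$. Fix a large absolute constant $C_1$, then a larger one $C_0$, and let $\omega=C_0d\ell$. For $n=1,2,4,\dots$, run the following epoch with $\kappa=C_1d\ell/n$ and $n'=\lfloor n/(2u)\rfloor$. Steps 1–4 last $n$ rounds each.

1. **Pool.** Serve everyone with one fresh base learner. Save its $n$ policies and its first-position click rate $\hat v_0$. To *replay* means to use a saved policy, drawn uniformly and afresh in each round.
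2. **Calibrate.** Replay. Let $\hat M$ and $\hat M'$ be $\kappa I$ plus the empirical second moments of $x_1$ and of $\xi'=(1,x_1)\otimes(1,x_2)$, respectively. Let $\hat\theta=\hat M^{-1}\frac1n\sum y_1x_1$.
3. **Observe.** Replay. Stream $i$ consists of the pairs $(x_1,\ y_1-\hat\theta^\top x_1)$ from the first $n'$ visits of user $i$. Using (2) with $\hat M$, compute $Z_i$ from stream $i$ alone and $\bar Z$ from all $u$ streams. Using $\hat M'$, compute $Z'$ from the single stream of all $n$ pairs
$$\big(\xi',\ \mathbf 1\{\text{no click in positions }1,2\}-(1-\hat\theta^\top x_1)(1-\hat\theta^\top x_2)\big).$$
4. **Panel.** Draw $b$ users uniformly with replacement. Serve each of them with her own fresh base learner, and replay for the others. Let $\hat v_i$ be the first-position click rate over the first $n'$ visits of panel user $i$.
5. **Test.** Skip the statistics and this step unless $n\ge\omega u$ and every user came at least $n'$ times in each of Steps 3 and 4. Raise an alarm if
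$$\max_iZ_i>\frac{\omega u}n,\quad\text{or}\quad\bar Z>\frac{\omega\sqrt u}n,\quad\text{or}\quad Z'>\frac\omega n,\quad\text{or}\quad\max_{i\in\text{panel}}\hat v_i>\hat v_0+\omega\sqrt{\frac un}.$$

After an alarm, give every user her own fresh base learner for all remaining rounds.

### Analysis

**Theorem 2 (lower bound).** *If $1\le B\le cu/\ell^2$, every $B$-frugal algorithm has*
$$R(T)\ge c\big(\sqrt{uT}+\Phi(B)/\ell^3\big)$$
*on some instance with at most two clusters. If also $d=2$ and $\Phi(B)\ge CB\ell^4$, regret $c\,\Phi(B)/\ell^3$ occurs on such an instance with $\gamma\ge c/\ell$ and $\lambda_x=\phi(T,B)/L$.*

**Theorem 3 (upper bound).** *Algorithm 1 is $(CKd^2\ell^3b)$-frugal. On every instance, whatever $m$, $\gamma$ and $\lambda_x$ are, its regret is $\tilde O(\sqrt{uT}+\Phi(b))$.*

Take $b=\lfloor B/(CKd^2\ell^3)\rfloor$. Since $\Phi(b)\le(B/b)\Phi(B)$, the two bounds match.

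**Corollary 4.** *For $CKd^2\ell^3\le B\le cu/\ell^2$,*
$$R^*(B)=\tilde\Theta\big(\sqrt{uT}+\Phi(B)\big).$$

**Proof sketch.** A frugal learner can explore on about $B$ users, so it can overlook a minority of fraction $\rho\approx1/B$. Suppose that only this minority likes some rare type of item, which appears in a fraction $\varepsilon$ of the menus. Overlooking the minority costs about $\rho\varepsilon T$.

A list omits only $s-1$ items. With probability about $\varepsilon^s$, the learner must therefore show a rare item, and it learns something for free. If the population's average taste is unchanged, one such response per user reveals nothing. The minority can be detected in three ways.

- Each user supplies many free responses. This needs $T\varepsilon^s/u\gtrsim1$.
- About $\rho^{-2}$ users supply free responses on two visits. This needs $(T\varepsilon^s)^2/u\gtrsim B^2$.
- About $\rho^{-2}$ lists must contain two rare items. This needs $T\varepsilon^{s+1}\gtrsim B^2$.

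These conditions give the entries of $\phi$. Appendix A shows that adaptive exploration cannot do better. Appendix B shows that the statistics $Z_i,\bar Z,Z'$ reach the three thresholds for every item distribution. $\Box$

### A Lower Bound for CLUB-cascade

CLUB-cascade keeps a graph on the users, initially complete, and a ridge estimate $\hat\theta_i$ with regularizer $\lambda$ for each user. Let $T_i$ count the responses observed from user $i$, and let $F(x)=\sqrt{(1+\ln(1+x))/(1+x)}$. An edge is deleted when $\|\hat\theta_i-\hat\theta_j\|\ge\alpha(F(T_i)+F(T_j))$. Items are scored by $\min\{1,\hat\theta^\top x+\beta\|x\|_{M^{-1}}\}$, using the pooled data of the current user's connected component. We allow any ordering and tie-breaking rule that is the same within a component.

We do not claim that this algorithm is frugal, so we bound its regret directly.

**Theorem 5.** *Let $u\ge C$, $T\ge Cu$, $\lambda+\beta^2\le cu$ and $\alpha^2\ge C(\lambda+\ell)$. There is a two-cluster instance with $d=2$, $\gamma=3/4$ and $\lambda_x=\Theta((u/T)^{1/s}/L)$ on which CLUB-cascade has $R(T)\ge c\,u^{1/s}T^{1-1/s}$.*

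The tuning of Li (2017), with $\lambda=K$, has $\beta^2=O(K+\ell)$ and $\alpha^2=64/\lambda_x$. It meets these conditions once $u$ and $(T/u)^{1/s}$ exceed $C\ell$.

### Discussions

For fixed $L$, the regret in Theorem 5 is $\Omega(u\lambda_x^{-(L-K)})$. Hence (1) is vacuous with the variance condition, and false without it whenever $L\ge K+3$. A better deletion rule cannot remove this exponent while keeping $B$ polylogarithmic. Indeed, for polylogarithmic $B$ and a sufficiently large polylogarithmic $u$, Theorem 2 gives $\tilde\Omega(\lambda_x^{-(L-K)})$ for every $B$-frugal algorithm.

The number of omitted items decides whether pooling has a price. If $L=K+1$, then $\Phi(B)\le\sqrt{uT}$, and frugality is free. If $L\ge K+2$ and $T\ge u^8$, then even at $B=cu/\ell^2$ we have $\Phi(B)=\tilde\Omega((T/u)^{1-1/s})$, which exceeds $\sqrt{uT}$ by a power of $T$. In that range, any algorithm with regret $\tilde O(\sqrt{uT})$ needs $B=\tilde\Omega(u)$. Its gap-dependent guarantee on identical users is then no better than that of separate learners.

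## 5. Conclusions

We characterized the trade-off between gap-dependent regret on one cluster and worst-case regret on several clusters. It is governed by the number $L-K$ of omitted items, and lists of length at least two create a regime that single recommendations do not have. The bounds match in $T$, $u$ and $B$ up to logarithms. We have not determined the optimal polynomial factors in $d$, $K$ and $L$.

## A. Proof of Theorem 2

We work in $\mathbb R^2$ and pad with zeros if $d>2$. An item is *rare*, with feature $e_2$, with probability $q\le1/2$. Otherwise it is *common*, with feature $e_1$. In $\mathbb R^2$ this gives $\lambda_x=q$. Let $N_t$ count the rare items in menu $t$. For $q=\varepsilon/L$ with $\varepsilon\le1$,
$$\mathbb P(N_t\ge j)\le\varepsilon^j,\qquad\mathbb P(N_t=1)\ge\varepsilon/e.\tag{3}$$

Let $a=1/(2K)$. All click probabilities in this appendix lie in $[a/2,3a/2]$. In this range, $\mathrm{kl}(p,p')\le16K(p-p')^2$. Also, any $K-1$ items go unclicked with probability at least $1/4$. So raising the click probability of one displayed item by $\delta$ raises the reward by at least $\delta/4$.

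### The term $\sqrt{uT}$

Take $q=1/L$ and $\delta=\sqrt{u/T}/(16K)$. Give each user the vector $(a,a\pm\delta)$ with an independent fair sign.

A user examines at most $T/u$ rare items in expectation. Flipping her sign therefore changes the law of the history by at most $64K\delta^2T/u\le1/4$ in KL divergence, and by less than $1/2$ in total variation. When $N_t=1$, the rare item should be shown exactly if the sign is positive. The learner errs with probability at least $1/4$ in such a round. Its average regret is thus at least $T\delta/(16e)\ge c\sqrt{uT}$.

If $\Phi(B)<CB\ell^4$, then $\Phi(B)/\ell^3=O(u)=O(\sqrt{uT})$, and the theorem follows. Assume from now on that $\Phi(B)\ge CB\ell^4$.

### The term $\Phi(B)$

**Instances.** Set
$$\varepsilon=\phi(T,B),\quad q=\frac\varepsilon L,\quad\delta=\frac a{20K\ell},\quad V_0=\frac{4B}{\delta^2},\quad\rho=\frac1{1000V_0}.$$
Everyone clicks a common item with probability $a+\delta$. Under $P_0$, everyone clicks a rare item with probability $a$. This is a one-cluster instance with $\Delta=\delta$.

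Under the mixture $P_1$, each user independently joins the minority with probability $\rho$. Her click probability on rare items is $a_+=a+2\delta$ if she does, and $a_-=a-2\delta\rho/(1-\rho)$ otherwise. The mean is $a$, and the two vectors are at least $2\delta$ apart.

**Forced and voluntary displays.** Every list in round $t$ contains at least $(N_t-s+1)_+$ rare items. Let $F_i$ be the sum of these numbers over the visits of user $i$. Let $V$ be the total number of rare items displayed beyond these minima. Under $P_0$, each of them costs at least $\delta/4$. Frugality therefore gives
$$\mathbb E_0V\le V_0.\tag{4}$$

The number of visits of user $i$ with $N_t\ge s$ is binomial with mean at most $T\varepsilon^s/u\le1$. It is at least $j$ with probability at most $1/j!$. By a union bound, the event $\mathcal E=\{\max_iF_i\le5K\ell\}$ has probability at least $0.9$.

For $F_i\ge2$, user $i$ needs two visits with $N_t\ge s$, or one visit with $N_t\ge s+1$. Hence
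$$\mathbb E\,\#\{i:F_i\ge2\}\le\frac{(T\varepsilon^s)^2}u+\mathbf 1\{K\ge2\}\,T\varepsilon^{s+1}\le2B^2.\tag{5}$$

**Information.** Let $\mathcal G$ contain all arrivals and menus, the learner's random seed, and all potential responses to common items. It has the same law under $P_0$ and $P_1$, and it determines every $F_i$. Condition on a value of $\mathcal G$ in $\mathcal E$.

Give each user a pre-drawn sequence of responses to rare items, which is read in order as she examines them. Call its first $F_i$ entries her *prefix*, and any further entries that are read her *remainder*. The transcript consists of all prefixes, whether read or not, and all remainders. It determines the whole run. The remainders have total length at most $V$. Since the learner is now deterministic, the likelihood of a feasible transcript is a product over users.

First consider a prefix. Let $\xi,\xi'$ be independent copies of a user's rare-item click probability minus $a$, and let $\zeta=\xi\xi'/(a(1-a))$. Expanding the squared likelihood ratio shows that the $\chi^2$ divergence of the prefix under $P_1$ from that under $P_0$ is
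$$\mathbb E(1+\zeta)^{F_i}-1.$$
Since $\mathbb E\zeta=0$, this vanishes when $F_i\le1$. In general $F_i|\zeta|\le1$ and $\mathbb E\xi^2\le8\delta^2\rho$, so it is at most
$$F_i^2\,\mathbb E\zeta^2\le(16F_i\delta^2\rho/a)^2\le(4\delta\rho)^2\le\rho^2/2.$$

Each response has likelihood ratio within $1\pm1/(10K\ell)$ under $a_\pm$ relative to $a$. A whole prefix thus has ratio in $[1/2,2]$ under either type, and so under the mixture. For $r\ge1/2$ we have $-\ln r\le(1-r)+2(r-1)^2$. The prefix therefore contributes at most $\rho^2\mathbf 1\{F_i\ge2\}$ to $\mathrm{KL}(P_0\|P_1)$. The same ratio bound shows that, given the prefix, the user is in the minority with probability at most $4\rho$.

Next consider a nonempty remainder. Given the prefix, its likelihood under $P_1$ is at least $1-4\rho$ times its likelihood under $a_-$. At most $V$ remainders are nonempty. By Wald's identity, the remainders contribute at most
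$$\big(-\ln(1-4\rho)+\mathrm{kl}(a,a_-)\big)\,\mathbb E_0[V\mid\mathcal G]\le9\rho\,\mathbb E_0[V\mid\mathcal G].$$

By (4) and (5), the conditional divergence, integrated over $\mathcal E$, is at most $2\rho^2B^2+9\rho V_0\le0.02$. By Pinsker's and Jensen's inequalities, the two laws of the run are within $\mathbb P(\mathcal E^c)+0.1\le0.2$ in total variation. Markov's inequality and (4) now give
$$P_1(V\le10V_0)\ge0.7.$$

**Regret.** Let $W$ count the rounds with a minority user and $N_t=1$. By (3),
$$\mu:=\mathbb E_1W\ge\rho\varepsilon T/e=\delta^2\Phi(B)/(4000e).$$
Given the minority, $W$ is binomial, so $\mathrm{Var}(W)/\mu^2\le1/\mu+1/(\rho u)$. Our two assumptions on $B$ ensure $\rho u\ge80$ and $\mu\ge40V_0\ge80$. Chebyshev's inequality gives $P_1(W\ge\mu/2)\ge0.9$.

So $W-V\ge\mu/4$ with probability at least $0.6$. No display is forced when $N_t=1$. At least $W-V$ of the rounds counted by $W$ therefore omit the rare item, and each costs at least $\delta/4$. The regret averaged over the mixture is at least
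$$0.6\,\delta\mu/16\ge c\,\Phi(B)/\ell^3.$$
Some fixed assignment of users attains this bound. $\Box$

## B. Proof of Theorem 3

We use Lemmas 6–8 of Appendix D. For a policy $\pi$, let $v(\theta,\pi)=\mathbb E\,\theta^\top x_1$, which is linear in $\theta$. Let $v(\theta)=\mathbb E\max_X\frac1K\sum_{x\in X}\theta^\top x$. Define
$$\bar\theta=\frac1u\sum_i\theta_i,\qquad\delta_i=\theta_i-\bar\theta,\qquad\Sigma=\frac1u\sum_i\delta_i\delta_i^\top,\qquad H=\frac1u\sum_iv(\theta_i)-v(\bar\theta).$$
The number $H\in[0,1]$ measures the value of personalization.

**The regret of an epoch.** By Lemma 6(a), using $\pi$ for a uniformly random user costs at most
$$KH+K\big(v(\bar\theta)-v(\bar\theta,\pi)\big).$$
In Step 1 the list does not depend on the current user, so the first-position data follow the model with parameter $\bar\theta$. Lemma 6(b) then bounds the expected sum of the second term over the saved policies.

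The same bound applies to each replay step. It also covers the non-panel users in Step 4, since every user's regret is nonnegative. Apply Lemma 6(b) to each panel user, conditionally on the arrivals. The expected regret of an epoch is then at most
$$4KnH+CKd\ell\sqrt{un}.\tag{6}$$
On one cluster, it is also at most $CKd^2\ell^2b/\Delta$. Truncating the last epoch only lowers its regret. All rounds after an alarm cost at most $CKd\ell\sqrt{uT}$ in total.

**Accuracy of the tests.** Fix a completed epoch with $n\ge\omega u$. Given the saved policies, replay rounds are i.i.d. Write $\mathbb E_Q$ for expectation over such a round, and let
$$G_i=\mathbb E_Q(\delta_i^\top x_1)^2,\qquad\bar G=\frac1u\sum_iG_i,\qquad G'=\mathbb E_Q(x_1^\top\Sigma x_2)^2.$$
The statements below involve $O(u)$ events, each failing with probability $O(T^{-4})$. Since $T\ge\omega u$, they all hold with probability at least $1-T^{-2}$. Call this the *good event*.

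By the Chernoff bound, every user comes at least $n'$ times in each of Steps 3 and 4. Let $M=\mathbb E_Qx_1x_1^\top$. Apply Fact B to
$$(M+\kappa I)^{-1/2}(x_1x_1^\top+\kappa I)(M+\kappa I)^{-1/2},$$
which has mean $I$ and norm at most $5/\kappa$. This gives
$$\tfrac12(M+\kappa I)\preceq\hat M\preceq2(M+\kappa I).\tag{7}$$
The same argument applies to $\hat M'$, since $\|\xi'\|\le2$. Fact A with regularizer $n\kappa$ gives $\|\hat\theta-\bar\theta\|_{\hat M}^2\le4\kappa$. Consequently
$$\|\hat\theta\|\le3,\qquad\|\hat\theta-\bar\theta\|_M^2\le8\kappa.\tag{8}$$

Now condition on Steps 1 and 2. Given the arrivals of Step 3, the user streams are independent. The response in stream $i$ has conditional mean $\delta_i^\top x_1+(\bar\theta-\hat\theta)^\top x_1$. For $Z'$ we do not condition on the arrivals, and the response has conditional mean
$$x_1^\top\Sigma x_2+\big[(1-\bar\theta^\top x_1)(1-\bar\theta^\top x_2)-(1-\hat\theta^\top x_1)(1-\hat\theta^\top x_2)\big].$$
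This is linear in $\xi'$, with coefficient $\frac1u\sum_i(1,-\theta_i)^{\otimes2}-(1,-\hat\theta)^{\otimes2}$.

By (8), all responses and coefficient norms are at most $20$. In both conditional means the second summand has mean square $O(\kappa)$, because $x_1$ and $x_2$ have the same law. For large $C_0$, Lemma 7 therefore yields
$$G/8-e_0\le Z\le6G+e_0\tag{9}$$
for each of the triples
$$(Z,G,e_0)=\Big(Z_i,G_i,\frac{\omega u}n\Big),\quad\Big(\bar Z,\bar G,\frac{\omega\sqrt u}n\Big),\quad\Big(Z',G',\frac\omega n\Big).$$

Let $\zeta=\omega\sqrt{u/n}$. By Lemma 6(c), $|\hat v_0-v(\bar\theta)|\le\zeta/2$, and $|\hat v_i-v(\theta_i)|\le\zeta/2$ for every panel user. Finally, let
$$\rho=4\ell/b,\qquad\mathcal I=\{i:v(\theta_i)>v(\bar\theta)+2\zeta\}.$$
If $|\mathcal I|>\rho u$, the panel meets $\mathcal I$, except with probability $e^{-4\ell}$. We include this in the good event.

**Frugality.** On one cluster, $G_i=\bar G=G'=0$ and $v(\theta_i)=v(\bar\theta)$. No alarm occurs on the good event. Summing over the $O(\ell)$ epochs gives $R(T)\le CKd^2\ell^3b/\Delta$.

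**No alarm implies that $H$ is small.** Suppose that the good event holds and there is no alarm. Then $|\mathcal I|\le\rho u$, and $G\le16e_0$ for each triple in (9). On the support of $\nu$, define
$$\psi(x)=\frac1{\rho u}\sum_{i\in\mathcal I}|\delta_i^\top x|\in[0,1],\qquad A_\tau=\{x:\psi(x)>\tau\}.$$
Since $v(\theta_i)-v(\bar\theta)\le L\,\mathbb E_\nu|\delta_i^\top x|$,
$$H\le2\zeta+L\rho\int_0^1\nu(A_\tau)\,d\tau\le2\zeta+L\rho\Big(\frac1T+\ell\sup_{0<\tau\le1}\tau\nu(A_\tau)\Big).\tag{10}$$

The Cauchy–Schwarz inequality gives
$$\psi(x)^2\le\frac1{\rho u}\sum_{i\in\mathcal I}(\delta_i^\top x)^2\le\frac{x^\top\Sigma x}\rho.$$
Thus $\mathbb E_Q\psi(x_1)^2\le\min\{\max_iG_i,\bar G/\rho\}$, and $x^\top\Sigma x\ge\rho\tau^2$ on $A_\tau$. Using Lemma 8 and $1/\rho\le b$, we obtain
$$\tau^2\nu(A_\tau)^s\le\frac{16K\omega\min\{u,b\sqrt u\}}n,\qquad\tau^4\Big(\frac{\nu(A_\tau)}2\Big)^{s+1}\le\frac{16K^2d\,\omega b^2}n.$$

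If $s\ge3$, then $\tau^s\le\tau^2$ and $\tau^{s+1}\le\tau^4$, so $\tau\nu(A_\tau)=\tilde O(\phi(n,b))$. If $s=2$, the first inequality gives $\tau\nu(A_\tau)=\tilde O(\sqrt{u/n})$. In either case (10) implies
$$H\le\eta(n):=\Lambda\Big(\sqrt{\frac un}+\frac{\phi(n,b)}b\Big),\tag{11}$$
where $\Lambda\ge\omega$ is a fixed polynomial in $d,L,\ell$.

**Summation.** For $n<\omega u$, (11) holds trivially. Both sides of (11) are deterministic. So for each $n$, either (11) holds or the epoch with parameter $2n$ is reached with probability at most $T^{-2}$.

Since $n\eta(n)$ is increasing, the first term of (6) contributes $O(KT\eta(T))$ per epoch in expectation. There are $O(\ell)$ epochs, and $T\eta(T)=\Lambda(\sqrt{uT}+\Phi(b))$. This proves the theorem. $\Box$

## C. Proof of Theorem 5

Use the two item types of Appendix A, with $q=\varepsilon/L$ and $\varepsilon=c_1(u/T)^{1/s}$ for a small constant $c_1\le0.1$. Let $a=1/(2K)$ and $\rho=a/(64K)$. A minority of $u'=\lfloor\rho u\rfloor$ users has vector $(a,3/4)$, and the others have $(a,0)$.

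All Gram matrices are diagonal. Each estimated coordinate is the number of clicks divided by $\lambda$ plus the number of examinations. Call a user *silent* until she clicks a rare item. Each of the following four events has probability at least $0.95$.

**(i) No edge between silent users is deleted.** By Hoeffding's inequality and a union bound, two statements hold for all users and all $j\le KT$. A user's clicks in her first $j$ common examinations differ from $aj$ by at most $C\sqrt{j\ell}$. At least $j/2-C\ell$ of her first $j$ menus contain no rare item.

If she has made $n_i$ common examinations, it follows that $1+T_i\le C(n_i+\ell)$ and
$$|\hat\theta_{i,1}-a|\le\min\Big\{1,\frac{\lambda+C\sqrt{n_i\ell}}{\lambda+n_i}\Big\}\le C\sqrt{\frac{\lambda+\ell}{n_i+\ell}}<\alpha F(T_i).$$
Silent users have $\hat\theta_{i,2}=0$, which proves (i). All silent users, including the whole majority, thus lie in one *main component*.

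**(ii) The main component rarely clicks rare items.** Let $A_t$ count the rounds up to $t$ in which a majority user examines a rare item. Let $A'_t$ count those in which a minority user, then in the main component, does so. Stop both counts if the majority is ever disconnected.

Given the past and the menu, all users of the main component reach a first rare item with the same probability $p$. So $A'_t$ increases with probability at most $\rho p$, and $A_t$ increases with probability at least $(1-\rho)p$. Hence $2^{A'_t}(1-2\rho)^{A_t}$ is a supermartingale. By the maximal inequality, with probability at least $31/32$,
$$A'_t\le5+4\rho A_t\quad\text{for all }t.$$

**(iii) Common items are often clicked.** In each round, with probability at least $0.9(1-\rho)a$, a majority user gets an all-common menu and clicks the first item. By Hoeffding's inequality and a union bound, for all $t\ge C$ the majority has made at least $at/2$ common clicks by time $t$.

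**(iv) Few displays are forced.** By (3) and Markov's inequality, at most $20c_1u$ rounds have $N_t\ge s$.

Suppose that all four events hold. For $t\ge\max\{C,\lambda\}$, the main component gives common items a score of at least $(at/2)/(\lambda+Kt)\ge a/(4K)$. Components only shrink, so $A'_t$ bounds the number of rare clicks in its data. Its score for rare items is thus at most
$$4\rho+5/A_t+\beta/\sqrt{A_t},$$
which is below $a/(4K)$ once $A_t\ge C(1+\beta^2)$. After both thresholds are passed, it displays rare items only when $N_t\ge s$.

A user is silent when she first examines a rare item. So the number of minority users who ever examine one is at most $C(1+\lambda+\beta^2)+20c_1u$. For suitable constants in the theorem, this is at most $u'/2$.

Now pick a minority user uniformly at random. With probability at least $0.8\cdot\frac12=0.4$, she never examines a rare item. Let $W$ count her visits with $N_t=1$. It is binomial with mean $\mu\ge\varepsilon T/(eu)$, and $\mu\ge40$ because $T\ge Cu$. Hence $\mathbb P(W\ge\mu/2)\ge0.9$. In expectation, at least $0.15\mu$ of these visits precede any rare examination by her.

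Whenever she is shown a rare item, she examines one with probability at least $1/2$. In expectation, at most two of those visits therefore display the rare item. Each of the others costs $(3/4-a)(1-a)^{K-1}\ge1/8$. We conclude that
$$R(T)\ge u'(0.15\mu-2)/8\ge c\,\varepsilon T.\qquad\Box$$

## D. Technical Lemmas

We use two published results.

**Fact A** (Abbasi-Yadkori, Pál, and Szepesvári 2011, Theorem 2 and Lemma 11). Let $\|x_t\|,\|\theta\|\le1$. Suppose that $y_t\in\{0,1\}$ has mean $\theta^\top x_t$ given the past and $x_t$. For $\lambda\ge1$, let $M_t=\lambda I+\sum_{r\le t}x_rx_r^\top$ and let $\hat\theta_t$ be the ridge estimate. With probability at least $1-T^{-4}$, for all $t\le T$,
$$\|\hat\theta_t-\theta\|_{M_t}\le\sqrt{d\ln(1+T)+8\ln T}+\sqrt\lambda.$$
Moreover, $\sum_{t\le T}\|x_t\|^2_{M_{t-1}^{-1}}\le2d\ln(1+T)$ always holds.

**Fact B** (a special case of Tropp 2012, Theorem 1.1). Take $n$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $r$. With probability at least $1-2pe^{-n/(8r)}$, all eigenvalues of their average lie in $[1/2,2]$.

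The next lemma is the usual LinUCB analysis, with the pairing of items used by Kveton et al. (2015).

**Lemma 6.** *(a) The expected one-round regret of a policy $\pi$ for a user $\theta$ is at most $K(v(\theta)-v(\theta,\pi))$.*

*Suppose the base learner uses policies $\pi_1,\dots,\pi_n$, with $n\le T$, on first-position responses with parameter $\theta$.*

*(b) The quantity $\mathbb E\sum_t(v(\theta)-v(\theta,\pi_t))$ is at most $Cd\ell\sqrt n$. If $\theta$ has item gap $\Delta>0$, it is also at most $Cd^2\ell^2/\Delta$.*

*(c) With probability at least $1-2T^{-4}$, the first-position click rate is within $Cd\ell/\sqrt n$ of $v(\theta)$.*

**Proof.** Before shuffling, pair each displayed item $x$ with an item $x^*$ of an optimal list, bijectively and with $x^*=x$ for shared items. Then $\theta^\top x^*\ge\theta^\top x$, and the score of $x^*$ is at most that of $x$. Since $f$ is 1-Lipschitz in each click probability, (a) follows.

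Let $g_t=\theta^\top(x^*_{t,1}-x_{t,1})\ge0$. By the shuffle, its mean given the past is $v(\theta)-v(\theta,\pi_t)$. On the event of Fact A, $g_t\le2\beta_0\|x_{t,1}\|_{M_{t-1}^{-1}}$, so $\sum_tg_t^2\le Cd^2\ell^2$. The Cauchy–Schwarz inequality and the bound $g_t\le g_t^2/\Delta$ give (b).

The variables $y_{t,1}+g_t-v(\theta)$ are bounded martingale differences. Azuma's inequality and $\sum_tg_t\le Cd\ell\sqrt n$ give (c). $\Box$

**Lemma 7.** *Take $k$ independent streams, each of $N\ge2J$ i.i.d. pairs $(\xi,y)$, with $\xi\in\mathbb R^p$ and $\mathbb E\xi\xi^\top=M$. Suppose that $|y|\le20$, and that $\mathbb E[y\mid\xi]=\eta_j^\top\xi$ in stream $j$, with $\|\eta_j\|\le20$. Let $\hat M$ be a fixed matrix satisfying (7), and let $G=\frac1k\sum_j\eta_j^\top M\eta_j$. With probability at least $1-T^{-4}$, the estimate (2) satisfies*
$$G/4-e_1\le Z\le3G+e_1,\qquad e_1=C\Big(\kappa+\frac{\ell\sqrt p}{N\sqrt k}\Big).$$

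**Proof.** Let $h\ge N/(4J)$ be the group size. The vector $\hat M^{-1/2}z_{j,r}$ has mean $\mu_j=\hat M^{-1/2}M\eta_j$ and covariance $S_j\preceq(800/h)I$. Each of the $J$ independent terms in (2) has mean $\tilde G=\frac1k\sum_j\|\mu_j\|^2$ and variance
$$\frac1{k^2}\sum_j\big(2\mu_j^\top S_j\mu_j+\operatorname{tr}S_j^2\big)\le C\Big(\frac{\tilde G}{kh}+\frac p{kh^2}\Big).$$
By Chebyshev's inequality, each term is within $\tilde G/2+C\sqrt p/(h\sqrt k)$ of $\tilde G$ with probability at least $0.9$. By Hoeffding's inequality, the median is in this interval with probability at least $1-T^{-4}$.

Finally, (7) implies $\frac12(M-\kappa I)\preceq M\hat M^{-1}M\preceq2M$. Hence $G/2-200\kappa\le\tilde G\le2G$. $\Box$

**Lemma 8.** *Under any policy or mixture of policies, $\mathbb P(x_1\in A)\ge\nu(A)^s/K$ for every measurable set $A$. If $K\ge2$, $\Sigma\succeq0$ and $x^\top\Sigma x\ge r\ge0$ on $A$, then*
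$$\mathbb E(x_1^\top\Sigma x_2)^2\ge\frac{r^2}{dK^2}\Big(\frac{\nu(A)}2\Big)^{s+1}.$$

**Proof.** It suffices to treat one policy. With probability $\nu(A)^s$, the first $s$ menu items lie in $A$. At least one of them is displayed, and the shuffle puts it first with probability $1/K$.

For the second claim, order the labelled items of $A$ by score and then by label. The labels are continuous, so this order splits $A$ into an upper and a lower part, each of mass $\nu(A)/2$.

With probability $(\nu(A)/2)^{s+1}$, menu items 1 and 2 are in the upper part and items $3,\dots,s+1$ are in the lower part. The first two then outrank $L-K$ items, so both are displayed. The shuffle independently puts them in positions 1 and 2 with probability at least $K^{-2}$.

Given these events, $x_1$ and $x_2$ are i.i.d. and lie in $A$. Let $S$ be the conditional second moment of $\Sigma^{1/2}x_1$. The conditional mean of $(x_1^\top\Sigma x_2)^2$ is $\operatorname{tr}S^2\ge(\operatorname{tr}S)^2/d\ge r^2/d$. $\Box$

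**Proof of Proposition 1.** Let $M=\mathbb E_\nu xx^\top$, and let $Y$ consist of the first two coordinates of $M^{-1/2}x$. Then $\mathbb E\|Y\|^2=2$. For $w$ uniform on the unit circle,
$$\mathbb P\big(|w^\top Y|\le\tfrac12\ \big|\ Y\big)=\frac2\pi\arcsin\min\Big\{1,\frac1{2\|Y\|}\Big\}\ge\frac2{\pi\sqrt{1+4\|Y\|^2}}.$$
By Jensen's inequality, the right side has mean at least $2/(3\pi)>1/5$. So some fixed $w$ satisfies $\mathbb P((w^\top Y)^2\le1/4)>1/5$, while $\mathbb E(w^\top Y)^2=1$.

Let $z$ be the unit vector in the direction of $M^{-1/2}(w,0)$, and let $S=(z^\top x)^2$. This is a positive multiple of $(w^\top Y)^2$, and $\mathbb ES\ge\lambda_x$. Hence
$$\mathbb P\big(S\le\mathbb ES-\tfrac34\lambda_x\big)\ge\mathbb P(S\le\mathbb ES/4)>1/5.$$
The variance condition would bound this probability by $2\exp(-9\lambda_x^2/(32\sigma^2))\le2(4L)^{-9/4}<1/10$, a contradiction. $\Box$
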